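\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\V}[1]{\bm{\mathbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\SGal}{\mathrm{SGal}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ts}{\tau^\star}
\newcommand{\bs}{\V{b}^\star}
\newcommand{\ths}{\V{\theta}^\star}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\allowdisplaybreaks

\title{On the Estimability of Measurement Delays in\\ Aided Inertial Navigation: Two Excitation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

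\begin{document}
\maketitle

\begin{abstract}
Identifiability analyses of delayed aided inertial navigation treat the inertial input as known. In practice the input is measured with noise, and so is the sensitivity of the measurements to the delay. We show that this creates two sharp excitation thresholds.

The first concerns the extended Kalman filter and its sliding-window variants, safeguarded by clipping and an information floor. We treat linear models, including navigation on $\SGal(1)$, with periodic motion, smooth stationary Gaussian input noise, and a unimodal mean cost. The information reported per update tends to $\cI+\cJ$, where $\cI$ comes from the motion and $\cJ$ from the noise. Under a nondegeneracy condition, the normalized delay error is bounded in probability exactly when $\cI>\cJ$, whatever the window length. For $\cI<\cJ$, the error after $n$ updates has exact order $n^{-\cI/(\cI+\cJ)}$.

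The second concerns all estimators, for the nonlinear model on $\SGal(3)$ with gravity, unknown constant biases, white noise of level $\sigma\le1$, and full-state, pose, or position aiding. Consider bounded inputs that have excitation energy $E$, obey a bandwidth condition, and determine the biases. For small bias ranges, sufficiently large input bounds, and $1\le E\le c_0n$, the minimax delay error has order $\min\{1,\ \sigma/\sqrt E+\sigma^2\sqrt n/E\}$. At fixed noise, uniformly consistent estimation is therefore possible if and only if $E/\sqrt n\to\infty$. The rate is attained by a confidence interval that does not use $E$ and remains valid on uninformative trajectories.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An aided inertial navigation system combines an inertial measurement unit (IMU) with a sensor such as a GNSS receiver or a camera. The two data streams are often offset by an unknown constant delay. A common remedy is to estimate the delay as an extra state of an extended Kalman filter (EKF)~\cite{LM}.

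Whether this remedy is sound has been debated. Kelly, Grebe, and Giamou~\cite{KGG} argued that it is structurally inconsistent. Kelly~\cite{K} used the special Galilean group to explain why: any single measurement admits a symmetry that trades delay against state, and a filter linearized at the wrong delay gains information along that direction. The same report, and~\cite{KKG}, showed that the symmetry persists for all measurements when the inputs are constant. Such trajectories are called \emph{uninformative}; see also~\cite{Yang}. An equivariant filter~\cite{Delama} and a sliding-window filter~\cite{SWF} have been proposed to improve consistency. In simulation, the latter is much more consistent than a buffered EKF, although still somewhat overconfident about the delay.

These identifiability results assume that the input is known exactly. For delay estimation the assumption matters, because the delay Jacobian is built from variations of the input. A noisy input always varies, so every trajectory looks informative to an estimator. In this report, we ask how much real motion is needed for a filter to report a credible uncertainty, and how much is needed for any estimator to recover the delay.

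We answer the first question for linear time-invariant models with periodic motion, under the assumptions of Theorem~\ref{thm:filter}. The information rate $\cI$ due to motion must exceed a spurious rate $\cJ$ due to input noise. Otherwise the normalized estimation error squared (NEES) diverges, even though the delay is identifiable and the estimate converges. No fixed window length changes this. Subtracting the constant $\cJ$ at each update restores the $n^{-1/2}$ rate, so processing one measurement at a time is not itself an asymptotic obstacle.

Our central result answers the second question for the nonlinear three-dimensional problem. Over the trajectories of Definition~\ref{def:class}, which have excitation energy $E$ over $n$ measurements, and in the parameter range of Theorem~\ref{thm:minimax}, the best worst-case delay error has order
\begin{equation}
\label{eq:rate}
\min\{1,\delta_n\},\qquad
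\delta_n\triangleq\frac{\sigma}{\sqrt E}+\frac{\sigma^2\sqrt n}{E}.
\end{equation}
The noise-free Jacobian predicts only the first term. The second is the price of learning the motion from the same noisy sensors, and it dominates when $E<n\sigma^2$. In particular, excitation can grow without bound while the delay remains impossible to estimate uniformly.

Both results have relatives elsewhere. Averaging analyses of the EKF as a parameter estimator go back to Ljung~\cite{Ljung}, and were developed for an adaptive delay estimator in~\cite{KS}. The critical gain $1/2$ is classical in stochastic approximation~\cite{Chung,Fabian}. A quadratic loss of information at low signal-to-noise ratio is known for delays between stationary Gaussian signals~\cite{KC}, and a square-root threshold is known in regression with many weak instruments~\cite{CS,MS}. Our interval inverts a test, in the spirit of~\cite{AR}, and uses the standard device of splitting Gaussian noise into independent copies~\cite{Nem}. To our knowledge, neither the filter threshold nor the minimax rate has been established for aided navigation.

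Section~\ref{sec:prelim} collects two technical tools. Section~\ref{sec:filter} analyzes filtering on $\SGal(1)$ and other linear models. Section~\ref{sec:limits} treats $\SGal(3)$, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Vectors and matrices are set in boldface. Euclidean norms are written $|\cdot|$, or $\|\cdot\|$ for vectors stacked over all measurements, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Time is measured in aiding periods, so measurement $k$ arrives at time $k$. The true delay is $\ts\in[0,\tau_u]$, and $\tau$ denotes a candidate. The positive constants $c$ and $C$ may change from line to line. We write $x_n=\Ot(a_n)$ if, almost surely, $x_n=O(n^\epsilon a_n)$ for every $\epsilon>0$.

\subsection{Uniform Bounds}

We use Kolmogorov's continuity theorem in the following form~\cite[Theorem~I.2.1]{RY}. Let $x$ be a continuous random field on a box in $\R^d$, with values in any Euclidean space. If $\|x(\V\xi)-x(\V\xi')\|_p\le M|\V\xi-\V\xi'|^{\beta}$ for some $p>2d/\beta$, then the H\"older seminorm of $x$ with exponent $\beta/2$ has expectation at most $CM$. The constant does not depend on the target space.

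\begin{lemma}
\label{lem:max}
Let $x_1,\dots,x_n$ be centred, continuous, $m$-dependent random fields on a fixed box. Suppose that, for every $p\ge2$,
\[
\|x_k(\V\xi)\|_p\le C_pw_k,\qquad
\|x_k(\V\xi)-x_k(\V\xi')\|_p\le C_pw_k|\V\xi-\V\xi'|^{1/2}.
\]
Then $\Ex\sup_{\V\xi}|\sum_kx_k(\V\xi)|\le C(\sum_kw_k^2)^{1/2}$.
\end{lemma}

\begin{proof}
A centred $m$-dependent sequence $y_k$ splits into $m+1$ families of independent terms. The Marcinkiewicz--Zygmund and Minkowski inequalities then give
\begin{equation}
\label{eq:MZ}
\Bigl\|\sum_ky_k\Bigr\|_p\le C\Bigl(\sum_k\|y_k\|_p^2\Bigr)^{1/2}.
\end{equation}
Apply this to the values and increments of the fields, and use Kolmogorov's theorem.
\end{proof}

\subsection{Averaging Along a Slow Sequence}

The next lemma is pathwise, so the sequence may depend arbitrarily on the functions.

\begin{lemma}
\label{lem:avg}
Let $\phi_k$ be $C^1$ functions on a compact convex set containing $\V0$, with $\phi_k(\V0)=0$ and
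\[
\max_{0\le i<n}\ (n-i)^{-1/2}\sup_{\V\xi}\Bigl|\sum_{k=i+1}^n\nabla\phi_k(\V\xi)\Bigr|=\Ot(1).
\]
If $\V\xi_k=\Ot(k^{-\gamma})$ with $0\le\gamma\le1/2$, and $\V\xi_k-\V\xi_{k-1}=\Ot(1/k)$, then $\sum_{k\le n}\phi_k(\V\xi_k)=\Ot(n^{(1-\gamma)/2})$.
\end{lemma}

\begin{proof}
Split $(N,2N]$, or an initial part of it, into $O(N^\gamma)$ blocks of length at most $h=\lceil N^{1-\gamma}\rceil$. On a block $(i,j]$, put $S_k=\sum_{l=i+1}^k\phi_l$. Then
\[
\sum_{k=i+1}^j\phi_k(\V\xi_k)=S_j(\V\xi_j)-\sum_{k=i+1}^{j-1}\bigl(S_k(\V\xi_{k+1})-S_k(\V\xi_k)\bigr).
\]
Each $S_k$ vanishes at $\V0$ and has Lipschitz constant $\Ot(\sqrt h)$. The block contributes $\Ot(\sqrt h\,(N^{-\gamma}+h/N))$, and all blocks together contribute $\Ot(\sqrt h)$. Sum over dyadic $N$.
\end{proof}

\section{A Threshold for Filtering: An Analysis on $\SGal(1)$}
\label{sec:filter}

\subsection{A Linear System With a Noisy Input}

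Let $\V z_k$ be the navigation state at the delayed time $k-\ts$. We consider
\begin{equation}
\label{eq:linear}
\begin{gathered}
\V z_k=\V A\V z_{k-1}+\V\mu_k(\ts)+\V w_k,\qquad
\V y_k=\V H\V z_k+\V\eta_k,\\
\V\mu_k(\tau)\triangleq\int_0^1\V B(x)\,\V a(k-1-\tau+x)\,dx,
\end{gathered}
\end{equation}
with $\V B$ continuous. On $\SGal(1)$, the state consists of position and velocity, the input is the acceleration, and
\[
\V A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
\V B(x)=\begin{bmatrix}1-x\\1\end{bmatrix}.
\]
We allow general matrices, which covers several axes and bias states. The noises $\V w_k$ and $\V\eta_k$ are independent, identically distributed, centred Gaussian sequences, possibly zero.

The input $\V a$ is smooth and periodic with integer period, and $\langle\cdot\rangle$ denotes the average over $k$ in one period. The IMU reports
\[
\V a(t)+\int\V\varphi(t-x)\,d\V W(x),
\]
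where $\V\varphi$ is smooth with compact support in $[0,\infty)$, and $\V W$ is a Brownian motion. The three noise sources are independent. Let $\tilde{\V\mu}_k$ be $\V\mu_k$ computed from the reported input.

Fix a steady-state Kalman filter for \eqref{eq:linear}, with gain $\V K$ and nominal innovation covariance $\V S\succ0$, such that $\V A(\V I-\V K\V H)$ is stable. Put $\V G_j=\V S^{-1/2}\V H(\V A(\V I-\V K\V H))^j$. Running this filter with the increments $\tilde{\V\mu}_k(\tau)$, for a fixed $\tau$, gives whitened innovations $\V\nu_k(\tau)$. Solving the linear recursion for the prediction error shows that, up to an exponentially decaying transient,
\[
\V\nu_k(\tau)=\V m_k(\tau)+\V e_k(\tau),\qquad
\V m_k(\tau)\triangleq\sum_{j\ge0}\V G_j\bigl(\V\mu_{k-j}(\ts)-\V\mu_{k-j}(\tau)\bigr).
\]
Here $\V e_k$ is a centred stationary Gaussian sequence of smooth functions, with exponentially decaying dependence on past noise. Primes denote derivatives in $\tau$. Since the input noise is stationary, the law of $(\V e_k(\tau),\V e_k'(\tau))$ does not depend on $\tau$. Define
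\[
g_k\triangleq-(\V m_k+\V e_k)^\T(\V m_k'+\V e_k'),\qquad
q_k\triangleq|\V m_k'+\V e_k'|^2,\qquad
D(\tau)\triangleq\bigl\langle|\V m_k(\tau)|^2\bigr\rangle,
\]
and
\begin{equation}
\cI\triangleq\bigl\langle|\V m_k'(\ts)|^2\bigr\rangle,\qquad
\cJ\triangleq\Ex|\V e_k'|^2,\qquad
\Gamma\triangleq\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{k\le n}g_k(\ts).
\end{equation}
The constant $\cJ$ can be computed in advance from the noise model and the gain. The means $\bar g=\langle\Ex g_k\rangle$ and $\bar q=\langle\Ex q_k\rangle$ satisfy
\begin{equation}
\label{eq:means}
\bar g=-\tfrac12D',\qquad \Ex g_k(\ts)=0,\qquad \bar g'(\ts)=-\cI,\qquad \bar q(\ts)=\cI+\cJ.
\end{equation}
Thus the filter's restoring force has slope $\cI$, while it will report information at the rate $\cI+\cJ$.

\subsection{Recursive and Sliding-Window Filters}

Fix a window parameter $\ell\ge0$, an initial estimate $\hat\tau_0\in[0,\tau_u]$, and $\Lambda_0>0$. At update $n$, replace each $\tilde{\V\mu}_j$, $j\le n$, by its tangent at $\hat\tau_{\min(n,j+\ell)-1}$. The latest $\ell+1$ increments are thereby linearized at the current estimate, and older linearizations are frozen. Let $\V\nu_k^{(n)}(\tau)$ be the resulting innovations, which are affine in $\tau$, and set
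\[
V_n(\tau)\triangleq\Lambda_0(\tau-\hat\tau_0)^2+\sum_{k\le n}|\V\nu_k^{(n)}(\tau)|^2,\qquad
\Lambda_n\triangleq\tfrac12V_n''.
\]
In the linearized Gaussian model, $V_n/2$ is the negative log-posterior of the delay after marginalizing the navigation states. Its minimizer is the estimate of the augmented-state EKF when $\ell=0$. For $\ell>0$, it is the estimate of a sliding-window filter that takes one Gauss--Newton step per measurement. The reported variance is $1/\Lambda_n$.

We write the minimization recursively and add two safeguards:
\begin{equation}
\label{eq:filter}
\hat\tau_n=\Pi\Bigl(\hat\tau_{n-1}-\frac{(V_n-V_{n-1})'(\hat\tau_{n-1})}{2\lambda_n}\Bigr),\qquad
\lambda_n\triangleq\max\{\Lambda_n-n\cJ_0,\ c_fn\}.
\end{equation}
Here $\Pi$ clips to $[0,\tau_u]$, and the floor $c_f\in(0,\cI)$ may be arbitrarily small. The standard filter has $\cJ_0=0$; until a safeguard acts, \eqref{eq:filter} then minimizes $V_n$ exactly. We allow a correction $\cJ_0\in[0,\cJ]$.

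In these coordinates, the single-measurement symmetry of~\cite{K} changes $\tau$ and fixes $\V z_k$. The measurement Jacobian $[\V H\ \ \V0]$ annihilates that direction at every linearization point. The failure below therefore has a different cause from the one described there.

\subsection{The Consistency Threshold}

\begin{theorem}[Filtering threshold]
\label{thm:filter}
In the setting above, suppose that $0<\ts<\tau_u$, $\cI>0$, $\Gamma>0$, and $(\tau-\ts)D'(\tau)>0$ for all $\tau\ne\ts$ in $[0,\tau_u]$. Put $\lambda=\cI+\cJ-\cJ_0$ and $\kappa=\cI/\lambda$. For every fixed $\ell$, almost surely $\hat\tau_n\to\ts$, $\lambda_n/n\to\lambda$, and the safeguards act only finitely often. Moreover:
\begin{enumerate}
\item[(a)] If $\kappa>1/2$, then $\sqrt n\,(\hat\tau_n-\ts)\Rightarrow\mathcal N\bigl(0,\Gamma/(\lambda^2(2\kappa-1))\bigr)$.
\item[(b)] If $\kappa=1/2$, then $\sqrt{n/\ln n}\,(\hat\tau_n-\ts)\Rightarrow\mathcal N(0,\Gamma/\lambda^2)$.
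\item[(c)] If $\kappa<1/2$, then $n^\kappa(\hat\tau_n-\ts)$ converges almost surely to a finite, nonzero limit.
\end{enumerate}
\end{theorem}

Since $D''(\ts)=2\cI$, the condition on $D$ always holds near $\ts$. Also, the linear and quadratic Gaussian terms of $g_k(\ts)$ are uncorrelated. Hence $\Gamma>0$ whenever $\V e_k(\ts)$ has a nonsingular spectral density. If it is white with unit covariance, as the filter assumes, then $\Gamma\ge\cI$, with equality when $\cJ=0$.

\begin{proof}
Write $x_n=\hat\tau_n-\ts$.

\paragraph{Step 1: Control the Noise Uniformly.}
Let $f_k$ be $g_k$, $q_k$, or one of their derivatives, and let $\bar f=\langle\Ex f_k\rangle$. The sum $\sum_{k=i+1}^n(f_k-\bar f)(\tau)$ has bounded mean by periodicity. It has variance $O(n-i)$, since covariances decay exponentially. It is a Gaussian polynomial of degree at most two, so all its $L^p$ norms are $O(\sqrt{n-i})$ by hypercontractivity~\cite[Chapter~5]{Janson}. The inequality $\sup|f|\le C\int(|f|+|f'|)$ extends this bound to the supremum over $\tau$. Markov's inequality with large $p$ and the Borel--Cantelli lemma give
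\begin{equation}
\label{eq:uniform}
\max_{0\le i<n}\ (n-i)^{-1/2}\sup_\tau\Bigl|\sum_{k=i+1}^n(f_k-\bar f)(\tau)\Bigr|=\Ot(1).
\end{equation}
Similarly, $\tilde{\V\mu}_k$, $\V\nu_k$, and their derivatives are $\Ot(1)$, uniformly in $\tau$.

\paragraph{Step 2: Remove the Window.}
The difference $\V\nu_k^{(n)}-\V\nu_k$ is the sum over $j\le k$ of $\V G_{k-j}$ times the linearization error of $\tilde{\V\mu}_j$. Terms with $k<n-\ell$ are identical in $V_n$ and $V_{n-1}$. Hence $(V_n-V_{n-1})'=\Ot(1)$, and the floor gives $x_n-x_{n-1}=\Ot(1/n)$.

In both $V_n$ and $V_{n-1}$, the linearization point of $\tilde{\V\mu}_j$ is therefore within $(n-j+1)\Ot(1/n)$ of $\hat\tau_{n-1}$. The $\V G_j$ decay exponentially. So, for $k\ge n-\ell$, the linearized innovations and their derivatives agree with $\V\nu_k$ and $\V\nu_k'$ at $\hat\tau_{n-1}$, up to $\Ot(1/n)$. It follows that
\begin{equation}
\label{eq:reduced}
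\hat\tau_n=\Pi\Bigl(\hat\tau_{n-1}+\frac{\bar g(\hat\tau_{n-1})+t_n}{\lambda_n}\Bigr),\qquad
t_n=(g_n-\bar g)(\hat\tau_{n-1})+\Ot(1/n),
\end{equation}
and that $\Lambda_n-\Lambda_{n-1}=q_n(\hat\tau_{n-1})+\Ot(1/n)$.

Apply Lemma~\ref{lem:avg} with $\gamma=0$ to $\phi_k(x)=(f_k-\bar f)(\ts+x)-(f_k-\bar f)(\ts)$. Together with \eqref{eq:uniform}, this gives
\begin{equation}
\label{eq:sums}
\sum_{k\le n}t_k=\Ot(\sqrt n),\qquad
\Lambda_n=\sum_{k\le n}\bar q(\hat\tau_{k-1})+\Ot(\sqrt n).
\end{equation}
In particular, $c_fn\le\lambda_n=O(n)$ and $\lambda_n-\lambda_{n-1}=\Ot(1)$. Summation by parts yields
\[
u_n\triangleq\sum_{k>n}t_k/\lambda_k=\Ot(n^{-1/2}).
\]

\paragraph{Step 3: Prove Convergence.}
Fix $\delta>0$. For large $n$, if $x_{n-1}\ge\delta$, clipping can only lower the next estimate, and $\bar g(\hat\tau_{n-1})$ is negative and bounded away from zero. Thus
\[
x_n+u_n\le x_{n-1}+u_{n-1}-c/n.
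\]
The error cannot stay above $\delta$ forever. During an excursion above $\delta$ that starts at a large index $i$, it is at most $\delta+|x_i-x_{i-1}|+|u_i|+|u_n|$. Therefore $\limsup x_n\le\delta$. The same argument applies from below, so $x_n\to0$. By \eqref{eq:means} and \eqref{eq:sums}, $\lambda_n/n\to\lambda\ge\cI>c_f$. Both safeguards are eventually inactive.

\paragraph{Step 4: Linearize the Recursion.}
For large $n$, \eqref{eq:reduced} reads
\[
x_n=\Bigl(1-\frac{\kappa_n}{n}\Bigr)x_{n-1}+\frac{t_n}{\lambda_n},\qquad
\kappa_n=\frac{n}{\lambda_n}\bigl(\cI+O(x_{n-1})\bigr)\to\kappa.
\]
Equivalently, $x_n+u_n=(1-\kappa_n/n)(x_{n-1}+u_{n-1})+\kappa_nu_{n-1}/n$. Products of the contraction factors from $i$ to $n$ are $O((i/n)^{\kappa-\epsilon})$ for every $\epsilon>0$. Hence $x_n=\Ot(n^{-\gamma})$ with $\gamma=\min\{\kappa,1/2\}$. Substituting in \eqref{eq:sums}, both $\lambda_n/n-\lambda$ and $\kappa_n-\kappa$ are $\Ot(n^{-\gamma})$.

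We can therefore choose an integrating factor with $p_{n-1}=(1-\kappa_n/n)p_n$ and $p_n=n^\kappa(1+\Ot(n^{-\gamma}))$. Define $\epsilon_n$ by $p_n/\lambda_n=(1+\epsilon_n)n^{\kappa-1}/\lambda$. Then $\epsilon_n=\Ot(n^{-\gamma})$ and $\epsilon_n-\epsilon_{n-1}=\Ot(1/n)$. Apply Lemma~\ref{lem:avg} along $(x_{k-1},\epsilon_k)$ to
\[
\phi_k(x,\epsilon)=(1+\epsilon)(g_k-\bar g)(\ts+x)-g_k(\ts).
\]
For large $n$, we obtain
\begin{equation}
\label{eq:final}
p_nx_n-p_{n-1}x_{n-1}=\frac{n^{\kappa-1}}{\lambda}\bigl(g_n(\ts)+\rho_n\bigr),\qquad
\sum_{k\le n}\rho_k=\Ot(n^{(1-\gamma)/2}).
\end{equation}
By summation by parts, $\sum_{k\le n}k^{\kappa-1}\rho_k$ is $o(n^{\kappa-1/2})$ if $\kappa>1/2$. If $\kappa\le1/2$, the series converges and its tail is $o(n^{\kappa-1/2})$.

\paragraph{Step 5: Identify the Limits.}
The sums of $g_k(\ts)$ over successive periods are centred, stationary, and ergodic, with exponentially decaying dependence on past noise. They are therefore square-integrable stationary martingale differences plus a telescoping term. The martingale central limit theorem~\cite[Chapters~3 and~5]{HH} applies with the weights $k^{\kappa-1}$: conditional variances converge by the ergodic theorem, and the largest normalized weight tends to zero. Consequently,
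\[
\frac{\sum k^{\kappa-1}g_k(\ts)}{\bigl(\sum k^{2\kappa-2}\bigr)^{1/2}}\Rightarrow\mathcal N(0,\Gamma),
\]
where the sums run over $k\le n$ if $\kappa\ge1/2$, and over $k>n$ if $\kappa<1/2$. Summing \eqref{eq:final} proves (a) and (b).

If $\kappa<1/2$, then \eqref{eq:uniform} and \eqref{eq:final} show that $p_nx_n$ has a finite limit $Z$. Put
\[
Y_n=\lambda^{-1}n^{1/2-\kappa}\sum_{k>n}k^{\kappa-1}g_k(\ts).
\]
On $\{Z=0\}$, summing \eqref{eq:final} over $k>n$ gives $\sqrt n\,x_n+Y_n\to0$ in probability. Let $\tilde Y_n$ be the conditional expectation of $Y_n$ given the noise after time $n$. Exponential decay gives $\|Y_n-\tilde Y_n\|_2=O(n^{-1/2})$. The variable $\tilde Y_n$ is independent of $x_n$ and has a nondegenerate Gaussian limit. For every $\delta>0$, therefore,
\[
\Prob(Z=0)\le\limsup_n\,\sup_x\Prob(|x+\tilde Y_n|\le\delta)\le C\delta.
\]
This proves (c).
\end{proof}

\begin{corollary}[Reported versus actual error]
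\label{cor:nees}
Under the assumptions of Theorem~\ref{thm:filter}, the NEES of the standard filter satisfies
\[
\Lambda_n(\hat\tau_n-\ts)^2\Rightarrow\frac{\Gamma}{\cI-\cJ}\,\chi_1^2\qquad\text{if }\cI>\cJ.
\]
It diverges in probability if $\cI=\cJ$. If $\cI<\cJ$, it almost surely has exact order $n^{(\cJ-\cI)/(\cJ+\cI)}$. With $\cJ_0=\cJ$, in all three cases $\sqrt n\,(\hat\tau_n-\ts)\Rightarrow\mathcal N(0,\Gamma/\cI^2)$.
\end{corollary}

\begin{proof}
Substitute $\lambda=\cI+\cJ$ and $\lambda=\cI$, respectively, in the theorem.
\end{proof}

\subsection{How Much Excitation Is Enough?}

Consider scalar velocity aiding with exact aiding measurements, so that $\V A=\V B=\V H=\V K=1$. The identifiability condition of~\cite{K} is that the acceleration differs at two delayed measurement times. Suppose the accelerometer noise has variance $\sigma_a^2$ and is uncorrelated at a lag of one aiding period. The condition $\cI>\cJ$ then becomes
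\[
\bigl\langle\bigl(a(k-\ts)-a(k-1-\ts)\bigr)^2\bigr\rangle>2\sigma_a^2.
\]
At a fixed noise density, $\sigma_a^2$ is proportional to the IMU bandwidth. Widening the bandwidth can thus push a filter across the threshold. The corrected filter avoids the slow convergence, although its variance should be reported as $\Gamma/(n\cI^2)$ and not as $1/\lambda_n$.

\section{Aided Navigation and Estimability}
\label{sec:limits}

We now ask what any estimator can achieve. We work with the nonlinear kinematics and with white inertial noise, and we drop the assumption of periodic motion.

\subsection{Noisy Aided Navigation on $\SGal(3)$}

The unknown input is $\V u=(\V\omega,\V s)\in\R^6$, consisting of angular rate and specific force. On $[-\tau_u,n+5]$, the trajectory obeys
\[
\dot{\V C}=\V C\V\omega^\wedge,\qquad \dot{\V v}=\V C\V s+\V g,\qquad \dot{\V r}=\V v,
\]
with known gravity $\V g$ and an unknown initial condition. The IMU reports the path $\V U$, where
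\[
d\V U=(\V u+\bs)\,dt+\sigma\,d\V W.
\]
Here $\V W$ is a standard Brownian motion and $\sigma\in(0,1]$ is known. For $k=1,\dots,n+5$, a full-state sensor reports
\[
\tilde{\V r}_k=\V r(k-\ts)+\sigma\V\eta_k^r,\qquad
\tilde{\V v}_k=\V v(k-\ts)+\sigma\V\eta_k^v,\qquad
\tilde{\V C}_k=\V C(k-\ts)\exp\bigl((\sigma\V\eta_k^\phi)^\wedge\bigr).
\]
The $\V\eta$'s are independent standard Gaussian vectors, independent of $\V W$. A pose sensor omits $\tilde{\V v}_k$, and a position sensor reports only $\tilde{\V r}_k$. The parameter $\V\theta=(\tau,\V b)$ ranges over $\Theta=[0,\tau_u]\times[-b_u,b_u]^6$, and its true value is $\ths$.

\subsection{Measuring Excitation}

For a candidate bias $\V b$, define the noise-free transition matrix by $\V\Phi(t,t)=\V I$ and
\[
\partial_x\V\Phi(t,x)=\V\Phi(t,x)\,\V\Xi(\V u(x)+\bs-\V b),\qquad
\V\Xi(\V\omega,\V s)\triangleq
\begin{bmatrix}\V\omega^\wedge&\V s&\V0\\\V0&0&1\\\V0&0&0\end{bmatrix}.
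\]
For window $k\le n$, let $\breve{\V C}_j$, $\breve{\V v}_j$, and $\breve{\V r}_j$ be the blocks in the top row of $\V\Phi(k-\tau,k-\tau+j)$, for $0\le j\le5$. Put $\breve{\V f}_j=\breve{\V r}_{j+1}-2\breve{\V r}_j+\breve{\V r}_{j-1}$. Following the constraint-based approach of~\cite{K}, we eliminate the initial condition by using the quantities
\[
\V F_k(\V\theta)\triangleq
\begin{cases}
(\breve{\V C}_1,\ \breve{\V f}_1,\ \breve{\V v}_1,\ \breve{\V r}_1)&\text{for full-state aiding},\\
(\breve{\V C}_1,\ \breve{\V f}_1)&\text{for pose aiding},\\
(\breve{\V f}_i^\T\breve{\V f}_j)_{1\le i,j\le4}&\text{for position aiding}.
\end{cases}
\]
Let $\V F$ stack these over $k\le n$. Noise-free aiding measurements determine $\V F(\ths)$, as the proof of Lemma~\ref{lem:copies} makes explicit. The separation of $\V F(\V\theta)$ from $\V F(\ths)$ is thus a quantitative form of identifiability.

\begin{definition}[Excitation class]
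\label{def:class}
A trajectory and parameter $\ths$ belong to $\mathcal C_n(E,L)$ if $\V u$ is absolutely continuous, $|\V u|\le L$, and
\begin{align}
\|\V F(\V\theta)-\V F(\ths)\|^2&\ge E\,|\tau-\ts|^2+\frac{n}{L^2}\,|\V b-\bs|^2\quad\text{for all }\V\theta\in\Theta,\label{eq:E1}\\
\int|\dot{\V u}(t)|^2\,dt&\le L^2E.\label{eq:E2}
\end{align}
\end{definition}

The integral in \eqref{eq:E2} vanishes exactly on the constant-input trajectories of~\cite{K}. The inequality is a bandwidth condition: a fixed fraction of the variation of the input must be visible to the aiding sensor. In the examples of Section~\ref{sec:lower}, sustained input variations of amplitude $a$ give $E$ of order $na^2$. Remark~\ref{rem:bias} gives conditions under which the bias term in \eqref{eq:E1} is automatic.

\subsection{The Estimability Threshold}

Recall the rate $\delta_n$ from \eqref{eq:rate}. Estimators may use auxiliary randomness.

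\begin{theorem}[Minimax delay error]
\label{thm:minimax}
Consider any of the three aiding types. Fix $\tau_u,b_u,L>0$ and $\alpha\in(0,1)$. There is an interval $\mathcal T$, computed from the data without knowledge of $E$, that satisfies (a) and (b) for all $n$, $E>0$, and $\sigma\in(0,1]$.
\begin{enumerate}
\item[(a)] For every measurable input with $|\V u|\le L$ and every $\ths\in\Theta$, we have $\Prob(\ts\in\mathcal T)\ge1-\alpha$.
\item[(b)] On $\mathcal C_n(E,L)$, the length of $\mathcal T$ is at most $C\min\{1,\delta_n\}$ with probability at least $1-\alpha$. The constant depends only on $\tau_u$, $b_u$, $L$, and $\alpha$.
\end{enumerate}
Conversely, there are an absolute constant $b_0>0$ and positive constants $L_0,n_0,c_0,c$, depending only on $\tau_u$, such that the following holds.
\begin{enumerate}
\item[(c)] If $b_u\le b_0$, $L\ge L_0$, $n\ge n_0$, and $1\le E\le c_0n$, then every estimator $\hat\tau$ satisfies
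\[
\sup_{\mathcal C_n(E,L)}\Prob\bigl(|\hat\tau-\ts|\ge c\min\{1,\delta_n\}\bigr)\ge\tfrac13.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Square-root threshold]
Fix $\sigma\in(0,1]$, $b_u\le b_0$, and $L\ge L_0$, and let $1\le E_n\le c_0n$. Some estimator converges in probability to the delay, uniformly over $\mathcal C_n(E_n,L)$, if and only if $E_n/\sqrt n\to\infty$.
\end{corollary}

\begin{proof}
The condition is equivalent to $\delta_n\to0$. If it holds, take the midpoint of $\mathcal T$ and let $\alpha$ decrease sufficiently slowly. Otherwise, apply (c) along a subsequence.
\end{proof}

The next three subsections prove (a) and (b), with constants depending only on $\tau_u$, $b_u$, $L$, $\alpha$, and the order of the moment in use. The last subsection proves (c).

\subsection{Sensitivity to the Delay}

When $|\V u|\le L$, the $\V F_k$ and their bias derivatives are bounded and Lipschitz on $\Theta$. Their delay derivatives are smaller near an uninformative trajectory. Put $d_k^2=\int_{k-\tau_u}^{k+5}|\dot{\V u}|^2\,dt$, so that \eqref{eq:E2} gives $\sum_kd_k^2\le CE$.

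\begin{lemma}
\label{lem:sens}
For absolutely continuous $\V u$ with $|\V u|\le L$,
\[
|\partial_\tau\V F_k|+|\partial_{\V b}\partial_\tau\V F_k|\le Cd_k,\qquad
|\partial_\tau\V F_k(\tau,\V b)-\partial_\tau\V F_k(\bar\tau,\V b)|\le Cd_k|\tau-\bar\tau|^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $\V\Xi_x$ for the generator at time $x$. Integrating the derivative of $\V\Phi(t,x)\V\Xi_x\V\Phi(x,t+j)$ with respect to $x$ gives
\[
\frac{d}{dt}\V\Phi(t,t+j)
=\V\Phi(t,t+j)\V\Xi_{t+j}-\V\Xi_t\V\Phi(t,t+j)
=\int_t^{t+j}\V\Phi(t,x)\,\dot{\V\Xi}_x\,\V\Phi(x,t+j)\,dx.
\]
The factor $\dot{\V\Xi}_x$ is linear in $\dot{\V u}$ and independent of $\V b$. The other factors and their bias derivatives are bounded and Lipschitz in $t$. This proves the first bound for the transition matrices. Moving an endpoint by $h$ changes the integral by at most $Cd_k\sqrt h$, by Cauchy--Schwarz, which proves the second. Both bounds pass to $\V F_k$ by the chain rule.
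\end{proof}

\begin{remark}
\label{rem:bias}
For pose or full-state aiding with $|\V\omega|+4b_u\le1/10$, the bias term in \eqref{eq:E1} follows from the other conditions, after halving $E$ and enlarging $L$. Indeed, all rotations over two aiding periods are then within $1/5$ of the identity. At $\tau=\ts$, variation of constants shows that $\breve{\V C}_1$ determines the gyroscope bias with a Lipschitz inverse, and $\breve{\V f}_1$ then does the same for the accelerometer bias. Thus $\|\V F(\ts,\V b)-\V F(\ths)\|\ge c\sqrt n\,|\V b-\bs|$. By Lemma~\ref{lem:sens} and the delay term in \eqref{eq:E1}, the left side is at most $C\|\V F(\V\theta)-\V F(\ths)\|$.
\end{remark}

\subsection{Unbiased Preintegration}

The spurious information in Section~\ref{sec:filter} came from multiplying a noisy Jacobian by itself. We avoid such products by constructing two independent, unbiased versions of $\V F$.

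\begin{lemma}
\label{lem:copies}
Suppose $|\V u|\le L$. From the data and auxiliary randomness, one can compute independent $\V Z$, $\V F^+(\cdot)$, and $\V F^-(\cdot)$ such that
\[
\Ex\V Z=\V F(\ths),\qquad \Ex\V F^\pm(\V\theta)=\V F(\V\theta),\qquad \|\V Z_k-\V F_k(\ths)\|_p\le C\sigma.
\]
Their blocks are $m$-dependent, with $m$ depending only on $\tau_u$. The errors $\V\zeta_k^\pm=\V F_k^\pm-\V F_k$ and their first bias derivatives are continuous and centred. For every $p\ge2$, they have $L^p$ norms at most $C\sigma$ and $L^p$ increments at most $C\sigma|\V\theta-\bar{\V\theta}|^{1/2}$.
\end{lemma}

\begin{proof}
We start with the aiding data. At $\ths$, with $t=k-\ts$, the kinematics give
\[
\V r(t+j)=\V r(t)+j\V v(t)+\tfrac12j^2\V g+\V C(t)\breve{\V r}_j,
\]
together with $\V v(t+1)=\V v(t)+\V g+\V C(t)\breve{\V v}_1$ and $\V C(t+1)=\V C(t)\breve{\V C}_1$. Hence
\[
\tilde{\V f}_j\triangleq\tilde{\V r}_{k+j+1}-2\tilde{\V r}_{k+j}+\tilde{\V r}_{k+j-1}-\V g
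\]
has mean $\V C(t)\breve{\V f}_j$. For position aiding, let $\V Z_k$ consist of the products $\tilde{\V f}_i^\T\tilde{\V f}_j$, minus the known traces of the covariances of their factors.

By isotropy, $\Ex\exp((\sigma\V\eta)^\wedge)=c_\sigma\V I$, where $c_\sigma=(1+2(1-\sigma^2)e^{-\sigma^2/2})/3\ge1/3$. Put $\V Q_k=\tilde{\V C}_k/c_\sigma$. For the other aiding types, let $\V Z_k$ consist of the required entries of
\[
\V Q_k^\T\V Q_{k+1},\quad
\V Q_k^\T\tilde{\V f}_1,\quad
\V Q_k^\T(\tilde{\V v}_{k+1}-\tilde{\V v}_k-\V g),\quad
\V Q_k^\T(\tilde{\V r}_{k+1}-\tilde{\V r}_k-\tilde{\V v}_k-\tfrac12\V g).
\]
Each of these four products has independent factors. Every factor used above has bounded mean and fluctuations of order $\sigma$, which proves the claims about $\V Z$.

Next, simulate independent Brownian motions $\V W_2,\V W_3,\V W_4$. Let $(h_{ij})$ be a $4\times4$ matrix of signs with orthogonal rows and first column equal to one. Set
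\[
\V U^i=\V U+\sigma\sum_{j=2}^4h_{ij}\V W_j.
\]
Then $d\V U^i=(\V u+\bs)\,dt+2\sigma\,d\V W^i$, with four independent standard Brownian motions $\V W^i$. Write $\V\Xi_{\rm lin}(\V u)=\V\Xi(\V u)-\V\Xi(\V0)$, and solve the matrix \emph{It\^o} equation
\[
d_x\V\Phi^i(t,x)=\V\Phi^i(t,x)\bigl(\V\Xi(-\V b)\,dx+\V\Xi_{\rm lin}(d\V U^i(x))\bigr),\qquad \V\Phi^i(t,t)=\V I.
\]
This linear equation has a flow that is jointly continuous and smooth in $\V b$~\cite{Kunita}. The solution leaves the group, but it has the correct mean. Indeed, $\V\Psi=\V\Phi^i-\V\Phi$ satisfies
\[
d\V\Psi=\V\Psi\,\V\Xi_x\,dx+2\sigma\,\V\Phi^i\,\V\Xi_{\rm lin}(d\V W^i).
\]
Thus $\Ex\V\Psi=\V0$. The Burkholder--Davis--Gundy and Gronwall inequalities give $\|\V\Psi(t,x)\|_p\le C\sigma\sqrt{x-t}$ on intervals of bounded length. Differentiating the equation gives the same conclusions for the first two bias derivatives, and hence controls increments in $\V b$.

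For increments in $\tau$, the flow property gives
\[
\V\Psi(t-h,x)-\V\Psi(t,x)=\bigl(\V\Phi(t-h,t)-\V I\bigr)\V\Psi(t,x)+\V\Psi(t-h,t)\,\V\Phi^i(t,x).
\]
The right side and its bias derivative have $L^p$ norm at most $C\sigma\sqrt h$. The other endpoint is treated in the same way.

For pose and full-state aiding, $\V F_k$ is linear in the transition matrices. Compute $\V F^+$ from copy 1 and $\V F^-$ from copy 3. For position aiding, take the two factors of each inner product from copies 1 and 2 for $\V F^+$, and from copies 3 and 4 for $\V F^-$. Independence gives unbiasedness, and H\"older's inequality preserves the moment bounds. Finally, block $k$ uses only noise from $[k-\tau_u,k+5]$.
\end{proof}

\subsection{An Optimal Confidence Interval}

We test whether the residual from one copy is orthogonal to the variations predicted by the other. Write
\[
\V\Delta(\tau,\bar\tau,\V b)=\V F(\tau,\V b)-\V F(\bar\tau,\V b),
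\]
and define $\V\Delta^+$ in the same way from $\V F^+$. The following statistics are computed from the data:
\begin{align*}
T_1(\V\theta)&\triangleq\sup_{\bar\tau}\bigl|\ip{\V\Delta^+(\tau,\bar\tau,\V b)}{\V F^-(\V\theta)-\V Z}\bigr|,\\
T_2(\V\theta)&\triangleq\sup_{\bar{\V\theta}\in\Theta}\bigl|\partial_{\V b}\V F^+(\bar{\V\theta})^\T(\V F^-(\V\theta)-\V Z)\bigr|,\\
N&\triangleq\sup_{\V b,\ \tau\ne\bar\tau}\|\V\Delta^+(\tau,\bar\tau,\V b)\|\,/\,|\tau-\bar\tau|^{1/4}.
\end{align*}
For a constant $K$, define
\[
\mathcal S\triangleq\bigl\{\V\theta\in\Theta:\ T_1(\V\theta)\le K\sigma N,\ \ T_2(\V\theta)\le K\sigma\sqrt n\bigr\}.
\]
Let $\mathcal T$ be the smallest interval containing the delays in $\mathcal S$, or $\{0\}$ if $\mathcal S$ is empty.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(a)]
The residual $\V F^-(\ths)-\V Z$ is centred and independent of $\V F^+$. Condition on $\V F^+$. By \eqref{eq:MZ}, the inner product defining $T_1(\ths)$ has $L^p$ increments at most $C\sigma N|\bar\tau_1-\bar\tau_2|^{1/4}$. It vanishes at $\bar\tau=\ts$. Kolmogorov's theorem gives
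\[
\Ex[T_1(\ths)\mid\V F^+]\le C\sigma N.
\]
Lemma~\ref{lem:max}, with $w_k=\sigma$, gives $\Ex T_2(\ths)\le C\sigma\sqrt n$. For $K$ sufficiently large, Markov's inequality yields $\Prob(\ths\in\mathcal S)\ge1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(b)]
Put
\[
\V R(\V\theta)=\V F(\V\theta)-\V F(\ths),\qquad
\V e(\V\theta)=\V F^-(\V\theta)-\V Z-\V R(\V\theta),\qquad
\V\zeta=\V\Delta^+-\V\Delta.
\]
We use the decomposition
\begin{equation}
\label{eq:split}
\V R(\V\theta)=\V\Delta(\tau,\ts,\V b)+\int_0^1\partial_{\V b}\V F\bigl(\ts,\bs+x(\V b-\bs)\bigr)\,dx\ (\V b-\bs).
\end{equation}

\paragraph{Step 1: Bound the Noise in the Tests.}
We have
\[
\ip{\V\Delta^+}{\V F^--\V Z}-\ip{\V\Delta}{\V R}
=\ip{\V\Delta}{\V e}+\ip{\V\zeta}{\V e}+\ip{\V\zeta}{\V R}.
\]
All three terms are centred, the second by independence. Lemmas~\ref{lem:sens} and~\ref{lem:copies} allow us to apply Lemma~\ref{lem:max} to each field below, with the supremum taken over all its arguments:
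\[
\begin{array}{l|c|c}
\text{field}&w_k&\text{expected supremum}\\ \hline
\ip{\V\Delta}{\V e}\ \text{ and }\ \ip{\V\zeta}{\V\Delta(\tau,\ts,\V b)}&\sigma d_k&\le C\sigma\sqrt E\\
\ip{\V\zeta}{\V e}&\sigma^2&\le C\sigma^2\sqrt n\\
\partial_{\V b}\V F(\bar{\V\theta})^\T\V\zeta&\sigma&\le C\sigma\sqrt n\\
\partial_{\V b}\V F^+(\bar{\V\theta})^\T(\V F^--\V Z)-\partial_{\V b}\V F(\bar{\V\theta})^\T\V R&\sigma&\le C\sigma\sqrt n
\end{array}
\]
By Minkowski's inequality, the stacked field $\V\zeta^+$ has $L^p$ increments at most $C\sigma\sqrt n\,|\V\theta-\bar{\V\theta}|^{1/2}$. Kolmogorov's theorem and Lemma~\ref{lem:sens} then give $\Ex N\le C(\sqrt E+\sigma\sqrt n)$. After enlarging $C$, these bounds hold for the random quantities themselves on an event of probability at least $1-\alpha$. We work on that event.

\paragraph{Step 2: Convert Acceptance Into Deterministic Inequalities.}
Let $\V\theta\in\mathcal S$, and write $\varrho=\|\V R(\V\theta)\|$ and $\delta=|\tau-\ts|$. Condition \eqref{eq:E1} gives
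\begin{equation}
\label{eq:coercive}
\sqrt E\,\delta\le\varrho,\qquad \sqrt n\,|\V b-\bs|\le L\varrho.
\end{equation}
The two acceptance conditions, Step 1, and \eqref{eq:split} imply
\begin{align}
\sup_{\bar\tau}|\ip{\V\Delta(\tau,\bar\tau,\V b)}{\V R}|&\le M\triangleq C(\sigma\sqrt E+\sigma^2\sqrt n+\sigma\varrho),\label{eq:test1}\\
\sup_{\bar{\V\theta}}|\partial_{\V b}\V F(\bar{\V\theta})^\T\V R|&\le C\sigma\sqrt n.\label{eq:test2}
\end{align}
Take the inner product of \eqref{eq:split} with $\V R$. By \eqref{eq:coercive} and \eqref{eq:test2},
\begin{equation}
\label{eq:rho}
\varrho^2\le\ip{\V\Delta(\tau,\ts,\V b)}{\V R}+C\sigma\varrho.
\end{equation}

\paragraph{Step 3: Compare a Short Secant With a Fixed One.}
Fix $0<h\le\tau_u/2$. Suppose $0<\delta<h$, and choose $\bar\tau\in[0,\tau_u]$ with $|\bar\tau-\tau|=h$. The quotients
\[
\frac{\V\Delta(\tau,\ts,\V b)}{\tau-\ts}
\quad\text{and}\quad
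\frac{\V\Delta(\tau,\bar\tau,\V b)}{\tau-\bar\tau}
\]
are averages of $\partial_\tau\V F(\cdot,\V b)$ over points within $h$ of $\tau$. By Lemma~\ref{lem:sens}, they differ by at most $C_1\sqrt{hE}$. Hence \eqref{eq:coercive} and \eqref{eq:test1} give
\[
\ip{\V\Delta(\tau,\ts,\V b)}{\V R}\le\frac{\delta}{h}M+C_1\sqrt h\,\varrho^2.
\]
This inequality is trivial if $\delta=0$. If $\delta\ge h$, it follows from \eqref{eq:test1} with $\bar\tau=\ts$.

Choose the constant $h$ so that $C_1\sqrt h\le1/2$. Substitute in \eqref{eq:rho} and use $\delta\le\min\{\tau_u,\varrho/\sqrt E\}$ to obtain
\[
\varrho^2\le C\varrho\Bigl(\sigma+\frac{\sigma^2\sqrt n}{\sqrt E}\Bigr).
\]
Every accepted delay therefore satisfies $\delta\le\varrho/\sqrt E\le C\delta_n$. Since also $\mathcal T\subseteq[0,\tau_u]$, part (b) follows.
\end{proof}

\subsection{Identifiable Trajectories That Hide the Delay}
\label{sec:lower}

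We construct a slow manoeuvre that reveals the biases, followed by many small excursions with unknown signs. Every choice of signs makes the delay identifiable. When the excursions are weaker than the noise, however, their signs cannot be resolved, and most of their timing information is lost.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(c)]
Constants in this proof depend only on $\tau_u$. We take $\bs=\V0$, and write $\V e_1,\V e_2,\V e_3$ for the coordinate vectors, with $\V e_4=\V e_1$. For all three aiding types, $|\breve{\V f}_1|^2$ is a Lipschitz function of $\V F_k$ on bounded sets. It suffices to verify \eqref{eq:E1}, up to a constant, using this scalar.

\paragraph{Step 1: Reveal the Biases.}
For a constant input,
\[
\breve{\V f}_1=\int_0^2(1-|x-1|)\exp(x\V\omega^\wedge)\,\V s\,dx.
\]
Its squared norm $\phi(\V\omega,\V s)$ is smooth and even in $\V\omega$. Decomposing $\V s$ along and across $\V\omega$ gives
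\[
\phi=|\V s_\parallel|^2+\chi(|\V\omega|)\,|\V s_\perp|^2,\qquad
\chi(x)=\Bigl(\frac{\sin(x/2)}{x/2}\Bigr)^4.
\]
For $i=1,2,3$, let $\V p_i=(\V0,\V e_i)$ and $\V p_{3+i}=(\V e_i,\V e_{i+1})$. The gradients of $\phi$ at these points are $(\V0,2\V e_i)$ and $(\chi'(1)\V e_i,2\chi(1)\V e_{i+1})$. They span $\R^6$, since $\chi'(1)\ne0$. For some absolute $b_0>0$, it follows that
\begin{equation}
\label{eq:six}
\sum_{i=1}^6|\phi(\V p_i-\V b)-\phi(\V p_i)|^2\ge c|\V b|^2\qquad\text{on }[-b_0,b_0]^6.
\end{equation}

Divide $[0,n]$ into thirteen equal intervals. Let $\V u_0$ equal $\V p_1,\dots,\V p_6,\V p_1$ on the odd intervals, interpolate linearly on the even ones, and extend it constantly outside. Then $\int|\dot{\V u}_0|^2\le C/n$. Fix a trajectory with this input. On the last interval, its orientation is a constant $\V C_*$.

\paragraph{Step 2: Add Small Excursions.}
Choose integers $k_0>2\tau_u$ and $m>k_0+2+\tau_u$. Choose a smooth function $\psi$, supported in $(\tau_u,m)$, with $\psi'''=1$ on $[k_0-\tau_u,k_0+2+\tau_u]$. For $n\ge n_0$, the last interval contains at least $cn$ disjoint blocks $(t_j,t_j+m]$ with integer endpoints. For signs $\epsilon_j\in\{-1,1\}$, add $z(t)\V C_*\V e_1$ to the position, where
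\[
z(t)=a\sum_j\epsilon_j\psi(t-t_j),\qquad a\sup|\psi''|\le\tfrac12.
\]
This gives a trajectory $\V X$ with input $\V u_0+(\V0,\ddot z\,\V e_1)$. When the delay is $\ts$, let the true orientation, velocity, and position at time $t$ be those of $\V X(t+\ts)$. The aiding sensor then observes $\V X(k)$, whatever the delay.

Let $\varrho_0$ be the Euclidean norm, over all windows, of the change in $|\breve{\V f}_1|^2$ between $\ths$ and $\V\theta$. Each of the first six constant intervals contains at least $cn$ windows that stay inside it for all candidate delays. Thus \eqref{eq:six} gives $\varrho_0\ge c\sqrt n\,|\V b|$.

In window $k=t_j+k_0$, at $\V b=\V0$, we have
\[
\breve{\V f}_1=\bigl(1+a\epsilon_j(\psi''(k_0+1)+\ts-\tau)\bigr)\V e_1.
\]
The scalar factor is at least $1/2$, so its square differs from its value at $\ts$ by at least $a|\tau-\ts|$. Lipschitz dependence on $\V b$ gives
\[
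\varrho_0\ge c\sqrt n\,a|\tau-\ts|-C\sqrt n\,|\V b|.
\]
Combining the two lower bounds, we find a constant $c_1$, independent of $a$, such that
\[
\|\V F(\V\theta)-\V F(\ths)\|^2\ge c_1n\bigl(a^2|\tau-\ts|^2+|\V b|^2\bigr).
\]
Set $a^2=E/(c_1n)$, which is admissible when $c_0$ is small. The input is bounded by an absolute constant, and $\int|\dot{\V u}|^2\le C(1/n+na^2)\le CE$. For $L\ge L_0$, every choice of signs and delay therefore belongs to $\mathcal C_n(E,L)$.

\paragraph{Step 3: Bound the Information.}
Choose the signs independently and uniformly, and let $P_\tau$ be the resulting law of the data when the delay is $\tau$. We may assume full-state data, since the other sensors report less.

The sign $\epsilon_j$ affects only the first accelerometer channel on block $j$, and the $\V C_*\V e_1$ components of the positions and velocities measured in that block. Subtract the known base means from these data and divide by $\sigma$. The result $\V x$ is standard Gaussian white noise on $L^2(0,m)\times\R^{2m}$, shifted by $\epsilon_j\V\mu(\tau)$, where
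\[
\V\mu(\tau)=\frac a\sigma\Bigl(\psi''(\cdot+\tau),\ \bigl(\psi(k),\psi'(k)\bigr)_{k=1}^m\Bigr).
\]
Both $|\V\mu|$ and $|\V\mu'|$ are at most $Ca/\sigma$. Moreover, $|\V\mu|$ does not depend on $\tau$, so $\ip{\V\mu}{\V\mu'}=0$.

After averaging over the sign, the density relative to pure noise is $e^{-|\V\mu|^2/2}\cosh\ip{\V\mu}{\V x}$. The score is $\ip{\V\mu'}{\V x}\tanh\ip{\V\mu}{\V x}$. Its two factors are independent, by orthogonality. The Fisher information of the block is therefore
\[
|\V\mu'|^2\,\Ex\tanh^2\ip{\V\mu}{\V x}
\le|\V\mu'|^2\min\{1,\ |\V\mu|^2+|\V\mu|^4\}
\le C\min\Bigl\{\frac{a^2}{\sigma^2},\frac{a^4}{\sigma^4}\Bigr\}.
\]

The blocks are independent of each other and of the remaining data. The remaining data depend on $\tau$ only through the IMU drift $\V u_0(\cdot+\tau)$, and carry information at most $\sigma^{-2}\int|\dot{\V u}_0|^2\le C/(n\sigma^2)$. Since $E\ge1\ge\sigma$, the total information satisfies
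\[
\cI_F(\tau)\le C\min\Bigl\{\frac{E}{\sigma^2},\frac{E^2}{n\sigma^4}\Bigr\}\le\frac{C}{\delta_n^2}.
\]

\paragraph{Step 4: Compare Two Delays.}
By Cauchy--Schwarz applied to the score,
\[
\mathrm{TV}(P_0,P_d)\le\frac12\int_0^d\sqrt{\cI_F(\tau)}\,d\tau\le\frac{Cd}{\delta_n}.
\]
Take $d=2c\min\{1,\delta_n\}$, with $c$ small enough that $d\le\tau_u$ and this distance is at most $1/3$. For every estimator,
\[
P_0(|\hat\tau|\ge d/2)+P_d(|\hat\tau-d|\ge d/2)\ge\tfrac23.
\]
One of the two probabilities is at least $1/3$. It is an average over signs, so the same bound holds for some member of $\mathcal C_n(E,L)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

With a noisy IMU, avoiding uninformative trajectories is not enough to recover a delay reliably. For the linear models and filters of Theorem~\ref{thm:filter}, the NEES stays bounded in probability exactly when motion contributes more to the reported information than noise does. For the nonlinear model and the trajectory classes of Theorem~\ref{thm:minimax}, the optimal error contains a term that the noise-free Jacobian does not reveal. At fixed noise, uniform recovery is possible exactly when the excitation energy grows faster than the square root of the number of measurements.

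The filtering result is asymptotic. It does not describe start-up transients, and it does not cover the nonlinear implementations in~\cite{Delama,SWF}. The confidence interval is valid at every sample size, but we have not optimized its constants or its computational cost. Its construction suggests a design rule for practical estimators: compute the residual and the delay sensitivity from independent versions of the inertial data.

\end{document}
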